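# TESTING EXACTNESS OF AUGMENTED LAGRANGIANS FOR GENERALIZED SEMI-INFINITE PROGRAMMING VIA LOW-DIMENSIONAL PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** An exact augmented Lagrangian turns a generalized semi-infinite min-max problem with $r$ coupling constraints into an ordinary one. Zhang, Liu and Wang characterized exactness by a stability test along one line of constraint perturbations, together with a side condition on the reformulated objective. We study the dimension of the perturbation subspaces that must be tested when there is no side condition. We assume $C^2$ data, a boundedness condition, and lower-level maximizers that are interior to the fixed index set and satisfy the Mangasarian–Fromovitz condition. Under linear independence, $r$ lines suffice. In general, even all hyperplanes do not. When the maximizer is unique, and one exceptional weight of a proximal term is allowed, the least dimension is exactly $\max\{1,\lfloor(\sqrt{8r+1}-3)/2\rfloor\}$ under strict complementarity, and $r-\sqrt{2r}+O(r^{1/4})$ without it. If no exception is allowed, it is at least $\lfloor r/3\rfloor$ even under strict complementarity.

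AMS Mathematics Subject Classification: 90C34; 90C31; 90C46; 52A35.

*Key words and phrases:* Generalized semi-infinite min-max programming, augmented Lagrange multipliers, perturbation function, second-order conditions, Helly's theorem

## 1. Introduction

This paper concerns the generalized semi-infinite min-max problem

$$(P)\qquad \min_{x\in R^n}\psi(x),\qquad \psi(x)=\sup_{y\in Y}\{\phi(x,y)\mid f(x,y)\le 0\},$$

where $\phi:R^n\times R^m\to R$, $f:R^n\times R^m\to R^r$, and $Y\subset R^m$ is closed. Components of vectors carry superscripts, $|\cdot|$ is the Euclidean norm, and $\mathbf 1=(1,\dots,1)$.

Polak and Royset [10] removed the constraints $f(x,y)\le0$ with Rockafellar's augmented Lagrangian, and Zhang, Liu and Wang [13] did so with a wider class of such functions. The result is an ordinary semi-infinite problem

$$(P')\qquad \min_{x\in R^n,\ \lambda\ge0,\ c>0}\bar\psi(x,\lambda,c),$$

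with $\bar\psi\ge\psi$. The equivalence of the two problems rests on *exactness* at $x$, that is, on the equality $\bar\psi(x,\lambda,c)=\psi(x)$ for some $\lambda$ and $c$.

Let $v(u)$ be the lower-level value under the perturbed constraints $f(x,y)\le u$. Rockafellar [11] showed that, under a growth condition, exactness means that $v$ has a quadratic majorant touching it at $0\in R^r$. Later criteria of this kind [6, 12] also use a full neighborhood of $0$. Condition (A) of [13] is unusual in using a scalar perturbation. Its first part asks for such a majorant only on the line $R\mathbf 1$. Its second part, however, involves $\bar\psi$ itself.

We ask whether the second part can be replaced by further tests of the first kind, on other lines or on subspaces of small dimension $k$. Under Assumption 1 below (smoothness, boundedness, and interior maximizers satisfying the Mangasarian–Fromovitz condition), the answers are as follows.

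1. If the active gradients are linearly independent at all maximizers, any $r$ independent lines decide exactness. Fewer fixed lines do not (Theorem 1 and Example 1).
2. In general, a problem can pass the test on every proper subspace without being exact (Theorem 3).
3. Suppose the maximizer $y^*$ is unique, subtract $\sigma|y-y^*|^2$ from $\phi$, and allow one exceptional $\sigma\ge0$. Under strict complementarity, dimension $k\ge1$ decides exactness for all such problems if and only if $r<(k+2)(k+3)/2$. In particular, scalar perturbations suffice exactly up to five constraints. Without strict complementarity, the least dimension is $r-\sqrt{2r}+O(r^{1/4})$ (Theorem 6).
4. If no exceptional $\sigma$ is allowed, dimension at least $\lfloor r/3\rfloor$ is needed, even for a unique maximizer with strict complementarity (Theorem 7).

The main tool is Theorem 2. Up to strictness of an inequality, it says that the $k$-dimensional tests are passed exactly when every $k+1$ critical directions satisfy the second-order condition with a common multiplier.

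The two ends of this scale are known. The case $k=0$ gives the classical no-gap conditions [5], and $k=r$ gives the single-multiplier conditions used in [11, 12, 13]. Examples of Arutyunov and Anitescu show that the ends differ (see [1, 3]), and Dolgopolik [7] shows that two solutions with disjoint multiplier sets prevent exactness. We know of no earlier treatment of the intermediate levels or of the dimension thresholds. Our proofs use the projection form of Helly's theorem described by Horn [8], the rank bound of Barvinok [2] and Pataki [9], and an idea of Bomze, Schachinger and Ullrich [4].

Section 2 introduces the subspace tests and relates them to second-order conditions. Section 3 proves the upper and lower bounds on the dimension.

## 2. Augmented Lagrangian function and stability on subspaces

We fix $x$ and omit it from the notation. As in [13], let $\theta:R\to R$ be convex and $C^2$, with $\theta(0)=\theta'(0)=0$, $\theta''(0)>0$, and $\theta(s)/|s|\to\infty$ as $|s|\to\infty$. Define

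$$\bar\psi(\lambda,c)=\sup_{y\in Y}\Big\{\phi(y)-\frac1c\sum_{i=1}^r\min_{\tau\ge cf^i(y)}\{\lambda^i\tau+\theta(\tau)\}\Big\},\qquad v(u)=\sup_{y\in Y}\{\phi(y)\mid f(y)\le u\},$$

with $\sup\emptyset=-\infty$. Then $\psi=v(0)$, and the substitution $\tau=cu^i$ gives

$$\bar\psi(\lambda,c)=\sup_{u\in R^r}\Big\{v(u)-\lambda^\top u-\frac1c\sum_{i=1}^r\theta(cu^i)\Big\}\ \ge\ v(0).\tag{1}$$

The problem is *exact* if equality holds for some $\lambda\ge0$ and $c>0$. Let $\hat Y$ be the set of maximizers defining $v(0)$, and let $I(y)=\{i\mid f^i(y)=0\}$.

**Assumption 1.**

(i) *The functions $\phi$ and $f$ are $C^2$, and some $y\in Y$ satisfies $f(y)\le0$.*

(ii) *$\sup_Y\phi<\infty$, and $\{y\in Y\mid f(y)\le\alpha\mathbf 1,\ \phi(y)\ge v(0)-\alpha\}$ is bounded for some $\alpha>0$.*

(iii) *Every $y\in\hat Y$ is interior to $Y$ and satisfies the Mangasarian–Fromovitz condition (MFCQ): some $z$ has $\nabla f^i(y)^\top z<0$ for all $i\in I(y)$.*

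Part (ii) consists of parts (i) and (iii) of Condition (B) in [13], and holds if $Y$ is compact. Under Assumption 1, $\hat Y$ is nonempty and compact.

We call $v$ *stable on a subspace* $L\subset R^r$, with slope $\lambda\in R^r$, if for some $M\ge0$

$$v(u)\le v(0)+\lambda^\top u+M|u|^2\quad\text{for all }u\in L\text{ near }0.\tag{2}$$

The first part of Condition (A) in [13] amounts to stability on $R\mathbf 1$.

**Condition $(A_k)$.** *The function $v$ is stable on every subspace of dimension at most $k$. The slope and the constants may depend on the subspace.*

We begin with two facts that are essentially known: a localization principle (cf. [6]) and Rockafellar's criterion [11] for the present $\theta$.

**Lemma 1.** *Let Assumption 1 hold.*

(i) *The function $v$ is stable on $L$ with slope $\lambda$ if and only if, for each $y^*\in\hat Y$, there is $M$ such that $\phi(y)\le v(0)+\lambda^\top u+M|u|^2$ for all $(y,u)$ near $(y^*,0)$ with $u\in L$ and $f(y)\le u$.*

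(ii) *The problem is exact if and only if $(A_r)$ holds.*

*Proof.* (i) Necessity holds because $y^*$ is interior to $Y$. For sufficiency, compactness of $\hat Y$ gives an open set $U\supset\hat Y$ and one $M$ for which the inequality holds when $y\in U$ and $u$ is small. There is $\eta>0$ such that $\phi(y)\le v(0)-\eta$ for every $y\in Y\setminus U$ with $f(y)\le\eta\mathbf 1$. Otherwise Assumption 1(ii) would give a limit point in $\hat Y\setminus U$. Since $-\eta\le\lambda^\top u$ for small $u$, (2) follows.

(ii) Exactness implies $(A_r)$ by (1), since $\theta(s)=O(s^2)$ at $0$. Conversely, let (2) hold on $R^r$. Then $\lambda\ge0$, because $v$ is nondecreasing. As $v$ is bounded above, there is $M'>0$ with

$$v(u)-v(0)-\lambda^\top u\le M'\min\{\|u\|_\infty^2,\|u\|_\infty\}\quad\text{for all }u.$$

Choose $s_0$ with $\theta(s)\ge M'|s|$ for $|s|\ge s_0$, and $\gamma>0$ with $\theta(s)\ge\gamma s^2$ for $|s|\le s_0$. For $c\ge M'/\gamma$ we have $\theta(cs)/c\ge M'\min\{s^2,|s|\}$ for all $s$. Hence equality holds in (1). □

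Under linear independence we obtain a necessary and sufficient condition that uses only scalar perturbations. It needs neither a unique maximizer nor a second-order condition.

**Theorem 1.** *Let Assumption 1 hold, and let $\nabla f^i(y)$, $i\in I(y)$, be linearly independent for every $y\in\hat Y$. Let $w_1,\dots,w_r$ be any basis of $R^r$. Then the problem is exact if and only if $v$ is stable on each line $Rw_j$.*

*Proof.* Necessity follows from Lemma 1(ii). For sufficiency, since the $w_j$ form a basis, one vector $\lambda$ is a slope on all $r$ lines. Write $u=\sum_j\tau_jw_j$ and put $u_j=r\tau_jw_j$. Then $\sum_j(u_j-u)=0$ and $|u_j|=O(|u|)$.

Fix $y^*\in\hat Y$. The inverse function theorem gives a $C^2$ map $T(y,h)$, defined near $(y^*,0)$, with

$$T(y,0)=y,\qquad f^i(T(y,h))=f^i(y)+h^i\quad(i\in I(y^*)).$$

Let $(y,u)$ be near $(y^*,0)$ with $f(y)\le u$. The points $y_j=T(y,u_j-u)$ lie in $Y$ and satisfy $f(y_j)\le u_j$, the inactive constraints holding by continuity. Expand $\phi(T(y,\cdot))$ at $0$ and average over $j$. The linear terms cancel, so uniformly in $y$,

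$$\phi(y)\le\frac1r\sum_j\phi(y_j)+O(|u|^2)\le\frac1r\sum_jv(u_j)+O(|u|^2)\le v(0)+\lambda^\top u+O(|u|^2).$$

Lemma 1 now gives exactness. □

**Example 1.** Let $Y$ be the unit ball in $R^r\times R$, let $|\nu|\le\frac12$, and put

$$f(w,z)=w,\qquad\phi(w,z)=\mathbf 1^\top w+z\,\nu^\top w-z^4.$$

On $Y$, $\phi$ increases in each $w^i$. The origin is the only maximizer, the hypotheses of Theorem 1 hold, and for small $u$

$$v(u)=\mathbf 1^\top u+3|\nu^\top u/4|^{4/3}.$$

So the problem is exact only for $\nu=0$. Yet on $\nu^\perp$, near $0$, the function $v$ is the same as for $\nu=0$. Thus the local behavior of $v$ on $r-1$ fixed lines cannot determine exactness.

We now drop linear independence. For a feasible $y$, define

$$\Lambda(y)=\Big\{\lambda\ge0\ \Big|\ \nabla\phi(y)=\sum_i\lambda^i\nabla f^i(y),\ \lambda^\top f(y)=0\Big\},$$

$$C(y)=\{d\mid\nabla\phi(y)^\top d\ge0,\ \nabla f^i(y)^\top d\le0\text{ for }i\in I(y)\},$$

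$$H(y,\lambda)=\nabla^2\phi(y)-\sum_i\lambda^i\nabla^2f^i(y).$$

For $y\in\hat Y$, Assumption 1(iii) makes $\Lambda(y)$ nonempty, compact and convex.

**Condition $(B_k)$.** *For all $y_0,\dots,y_k\in\hat Y$ and $d_j\in C(y_j)$, repetitions allowed, there is $\lambda\in\bigcap_j\Lambda(y_j)$ with $d_j^\top H(y_j,\lambda)d_j<0$ whenever $d_j\ne0$.*

**Condition $(W_k)$.** *The same holds with $\le0$ in place of $<0$.*

**Condition $(W)$.** *Some $\lambda\in\bigcap_{y\in\hat Y}\Lambda(y)$ satisfies $d^\top H(y,\lambda)d\le0$ for all $y\in\hat Y$ and $d\in C(y)$.*

Helly's theorem states that a family of compact convex sets in a $k$-dimensional space has a common point if every $k+1$ members do. Hence $(W)$ is equivalent to $(W_r)$.

We need an upper and a lower estimate. Both use standard arguments of perturbation analysis [5], which we include for completeness.

**Lemma 2.** *Let $\phi$ and $f$ be $C^2$, let $y^*$ be feasible, and let $\emptyset\ne S\subset\Lambda(y^*)$. Suppose that for each nonzero $d\in C(y^*)$ some $\mu\in S$ has $d^\top H(y^*,\mu)d<0$. Then there is $M\ge0$ such that*

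$$\phi(y)\le\phi(y^*)+\sup_{\mu\in S}\mu^\top u+M|u|^2$$

*for all $(y,u)$ near $(y^*,0)$ with $f(y)\le u$. The inequality is strict if $y\ne y^*$.*

*Proof.* For $y=y^*$, use $\mu^\top u\ge\mu^\top f(y^*)=0$. If the rest fails, there are $y_l=y^*+t_ld_l$ and $u_l\to0$, with $t_l\downarrow0$, $|d_l|=1$ and $d_l\to d$, such that

$$f(y_l)\le u_l,\qquad\phi(y_l)\ge\phi(y^*)+\mu^\top u_l+l|u_l|^2\quad(\mu\in S).\tag{3}$$

For each fixed $\mu\in S$, Taylor's formula gives

$$l|u_l|^2\le\phi(y_l)-\phi(y^*)-\mu^\top f(y_l)=\tfrac12t_l^2\,d^\top H(y^*,\mu)d+o(t_l^2).$$

Hence $u_l=o(t_l)$, and $d^\top H(y^*,\mu)d\ge0$ for every $\mu\in S$. Dividing (3) by $t_l$ and passing to the limit shows that $d\in C(y^*)$. This contradicts the hypothesis. □

**Lemma 3.** *Let Assumption 1 hold. For $y\in\hat Y$, $d\in C(y)$ and $u\in R^r$,*

$$\liminf_{t\downarrow0}\frac{v(tu)-v(0)}t\ \ge\ \min_{\lambda\in\Lambda(y)}\Big\{\lambda^\top u+\tfrac12d^\top H(y,\lambda)d\Big\}.$$

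*Proof.* By linear programming duality, the right side is the maximum over $z$ of $\nabla\phi(y)^\top z+\frac12d^\top\nabla^2\phi(y)d$ subject to

$$\nabla f^i(y)^\top z+\tfrac12d^\top\nabla^2f^i(y)d\le u^i\quad(i\in I(y)).$$

By MFCQ, strictly feasible points $z$ come arbitrarily close to this value. For such a $z$ and small $t>0$, the point $y_t=y+\sqrt t\,d+tz$ lies in $Y$ and satisfies $f(y_t)\le tu$. Moreover,

$$\phi(y_t)\ge v(0)+t\big(\nabla\phi(y)^\top z+\tfrac12d^\top\nabla^2\phi(y)d\big)+o(t).$$

The estimate follows. □

The next theorem identifies what the $k$-dimensional tests detect.

**Theorem 2.** *Under Assumption 1, $(B_k)\Rightarrow(A_k)\Rightarrow(W_k)$ for every $k\ge0$.*

*Proof.* Suppose $(B_k)$ holds. Lemma 2, with $S=\Lambda(y^*)$ and $u=0$, shows that every maximizer is isolated. So $\hat Y$ is finite. For $y\in\hat Y$ and $d\in C(y)$, put

$$\Lambda_\varepsilon(y,d)=\{\lambda\in\Lambda(y)\mid d^\top H(y,\lambda)d\le-\varepsilon|d|^2\}.$$

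The tuples $(y_j,d_j)_{j=0}^k$ with $d_j\in C(y_j)$ and $|d_j|\in\{0,1\}$ form a compact set. A multiplier supplied by $(B_k)$ for one tuple works, with a positive margin, for all nearby tuples. Hence there is $\varepsilon>0$ such that any $k+1$ of the sets $\Lambda_\varepsilon(y,d)$ meet.

Let $\dim L\le k$, and let $P_L$ be the orthogonal projection onto $L$. By Helly's theorem, the sets $P_L\Lambda_\varepsilon(y,d)$ have a common point $\lambda_L$. So for each $y\in\hat Y$ the set

$$S(y)=\{\mu\in\Lambda(y)\mid P_L\mu=\lambda_L\}$$

satisfies the hypotheses of Lemma 2. For $u\in L$ and $\mu\in S(y)$ we have $\mu^\top u=\lambda_L^\top u$. By Lemmas 2 and 1(i), $v$ is stable on $L$. This proves $(A_k)$.

Now suppose that $(W_k)$ fails for $(y_j,d_j)_{j=0}^k$. Consider

$$\Phi=\sum_{j=0}^k\Big(\lambda_j^\top u_j+\tfrac12s_j\,d_j^\top H(y_j,\lambda_j)d_j\Big),$$

where $\lambda_j\in\Lambda(y_j)$, $\sum_ju_j=0$, $|u_j|\le1$ and $0\le s_j\le1$.

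For each choice of the $\lambda_j$, some choice of $(u_j,s_j)$ makes $\Phi$ positive. Indeed, if $\lambda_i\ne\lambda_j$, take $u_i=-u_j$ in the direction of $\lambda_i-\lambda_j$, with the other variables zero. If all $\lambda_j$ are equal, one of the quadratic terms is positive, and we take the corresponding $s_j=1$, with the other variables zero.

The function $\Phi$ is affine in $(\lambda_j)$ and linear in $(u_j,s_j)$, and both domains are compact and convex. By the minimax theorem, one choice of $(u_j,s_j)$ makes $\min_{(\lambda_j)}\Phi$ positive. Lemma 3, applied to the directions $\sqrt{s_j}\,d_j$, gives

$$\sum_{j=0}^k\liminf_{t\downarrow0}\frac{v(tu_j)-v(0)}t>0.$$

The $u_j$ sum to zero, so their span has dimension at most $k$. Stability on this span with slope $\lambda$ would bound the sum above by $\sum_j\lambda^\top u_j=0$. Hence $(A_k)$ fails. □

## 3. Lower bounds and the least perturbation dimension

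We first show that, with several maximizers, the dimension $r$ in Lemma 1(ii) cannot be lowered at all.

**Theorem 3.** *For every $r\ge2$ there is a polynomial problem with $m=1$ and $r$ constraints that satisfies Assumption 1 and $(A_{r-1})$ but is not exact.*

*Proof.* Let $\chi_1,\dots,\chi_r$ be polynomials with $\chi_i(j)=\delta_{ij}$ for $j=0,\dots,r$. Put

$$Y=[-1,r+1],\qquad\phi(y)=\prod_{j=0}^r(y-j),\qquad f^i(y)=(1+\chi_i(y)^2)\,\phi(y).$$

Feasibility means $\phi\le0$, so $\hat Y=\{0,\dots,r\}$. The zeros of $\phi$ are simple. Hence MFCQ holds, $C(j)=\{0\}$ for all $j$, and

$$\Lambda(0)=\{\lambda\ge0\mid\mathbf 1^\top\lambda=1\},\qquad\Lambda(j)=\{\lambda\ge0\mid\mathbf 1^\top\lambda+\lambda^j=1\}\quad(j\ge1).$$

The vector $\mathbf 1/(r+1)$ lies in all these sets except $\Lambda(0)$. The $j$th unit vector lies in all except $\Lambda(j)$. Thus $(B_{r-1})$ holds. The $r+1$ sets have no common point, so $(W_r)$ fails. Apply Theorem 2 and Lemma 1(ii). □

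From now on the maximizer $y^*$ is unique. *Strict complementarity* means that some $\lambda\in\Lambda(y^*)$ has $\lambda^i>0$ for all $i\in I(y^*)$.

We use the **Barvinok–Pataki bound** [2, 9] in the following form. Let $\mathcal H$ be a linear space of symmetric matrices, and let $X$ be positive semidefinite with range in a subspace $E$. Then there are $d_1,\dots,d_N\in E$ with $N(N+1)/2\le\dim\mathcal H$ and $\operatorname{tr}(HX)=\sum_jd_j^\top Hd_j$ for all $H\in\mathcal H$.

**Theorem 4.** *Let Assumption 1 hold with $\hat Y=\{y^*\}$. Then $(A_k)$ implies $(W)$ in each of the following cases:*

(i) *strict complementarity holds and $r<(k+2)(k+3)/2$;*

(ii) *$k\ge r-\sqrt{2r}+2$.*

*Proof.* We omit $y^*$ from the notation. By Theorem 2, $(W_k)$ holds. If $\Lambda=\{0\}$, this already gives $(W)$, so assume $\Lambda\ne\{0\}$.

Let $I_+$ consist of the indices at which some multiplier is positive. Put $I_0=I\setminus I_+$ and $p=|I_0|$. Then

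$$C=\{d\mid(\nabla f^i)^\top d=0\ (i\in I_+),\ \ (\nabla f^i)^\top d\le0\ (i\in I_0)\}.$$

With $z$ from MFCQ, every multiplier satisfies the nontrivial equation $\sum_{i\in I_+}\lambda^i(\nabla f^i)^\top z=\nabla\phi^\top z$. So $\dim\Lambda\le|I_+|-1$, and the span $\mathcal H$ of the matrices $H(\lambda)$, $\lambda\in\Lambda$, has dimension at most $r-p$.

Suppose $(W)$ fails. Apply the minimax theorem to $\Lambda$ and $\operatorname{conv}\{dd^\top\mid d\in C,\ |d|=1\}$. It gives $d_1,\dots,d_N\in C$ with

$$\sum_{j=1}^Nd_j^\top H(\lambda)d_j>0\quad\text{for all }\lambda\in\Lambda.\tag{4}$$

Take $N$ minimal. Condition $(W_k)$ forces $N\ge k+2$.

In case (i), $p=0$ and $C$ is a subspace. The Barvinok–Pataki bound gives $N(N+1)/2\le r<(k+2)(k+3)/2$, a contradiction.

In case (ii) we use two bounds on $N$. Carathéodory's theorem for cones, applied in the dual space of $\mathcal H$, gives

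$$N\le r-p.\tag{5}$$

Next let $E=C\cap(-C)$ and $C_1=C\cap E^\perp$. The map $d\mapsto((\nabla f^i)^\top d)_{i\in I_0}$ is injective on the span of $C_1$, so this span has dimension at most $p$. Write the matrix with columns $d_j$ as $A+B$, where the columns of $A$ lie in $C_1$ and those of $B$ lie in $E$.

By Carathéodory's theorem, $AA^\top=A'A'^\top$, where $A'$ has $N$ columns in $C_1$ and at most $p(p+1)/2$ of them are nonzero. This equality implies $A'=AO$ for an orthogonal matrix $O$. The columns of $(A+B)O=A'+BO$ lie in $C$ and still satisfy (4). All but at most $p(p+1)/2$ of them lie in $E$. The Barvinok–Pataki bound replaces those in $E$ by at most $\rho:=\sqrt{2r}$ vectors. Hence

$$N\le p(p+1)/2+\rho.\tag{6}$$

If $p\ge\rho-3$, then (5) gives $N\le r-\rho+3$. If $p<\rho-3$, then (6) gives $N\le(\rho-3)(\rho-2)/2+\rho\le r-\rho+3$. In both cases $N\le k+1$, a contradiction. □

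To state the consequence for exactness, we define

$$\phi_\sigma(y)=\phi(y)-\sigma|y-y^*|^2,\qquad\sigma\ge0.$$

Replacing $\phi$ by $\phi_\sigma$ preserves Assumption 1, $\hat Y$, $\Lambda(y^*)$ and $C(y^*)$. It subtracts $2\sigma$ times the identity from $H$. We call $k$ *decisive* for the problem if $(A_k)$ and exactness are equivalent for $\phi_\sigma$, for every $\sigma\ge0$ with at most one exception.

The next lemma produces problems for which the equivalence fails on a whole interval of $\sigma$.

**Lemma 4.** *Let $K=R^\ell$ or $K=R^\ell_+$, and let the components of $q:R^\ell\to R^a$ be quadratic forms. Suppose that some linear functional is positive on $q(K\setminus\{0\})$. Let $b$ be a finite sum of points of $q(K)$ that is not a sum of $k+1$ such points.*

*Then there is a problem with quadratic data, satisfying Assumption 1 and having a unique maximizer, such that for all small $\sigma\ge0$ Condition $(A_k)$ holds and exactness fails. If $K=R^\ell$, it has $a$ constraints and satisfies strict complementarity. If $K=R^\ell_+$, it has $a+\ell$ constraints.*

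*Proof.* Let $\mathcal R$ be the cone of sums of $k+1$ points of $q(K)$. The positive functional is at least $\gamma|d|^2$ at $q(d)$ for $d\in K$, with $\gamma>0$. Hence $\mathcal R$ is closed, and $\sum_jq(d_j)=0$ only if all $d_j=0$.

Since $b\notin\mathcal R$, there is a simplicial cone $\{z\mid l_i(z)\ge0,\ i=1,\dots,a\}$ that contains $b$ in its interior and meets $\mathcal R$ only at $0$. Put $Q_i=l_i\circ q$. Then

$$\min_i\sum_{j=0}^kQ_i(d_j)<0\quad\text{whenever }d_0,\dots,d_k\in K\text{ are not all zero}.\tag{7}$$

Let $Y$ be the unit ball of points $y=(t,d)\in R\times R^\ell$, and put

$$\phi(t,d)=t,\qquad f^i(t,d)=t-Q_i(d)\quad(i=1,\dots,a).$$

If $K=R^\ell_+$, add the $\ell$ constraints $-d\le0$ to $f$. By (7), the origin is the only maximizer. MFCQ holds with the direction $(-1,\mathbf 1)$. The multipliers form the unit simplex in the first $a$ coordinates and vanish in the others. The critical cone is $\{0\}\times K$, and on it $H(0,\lambda)$ is the form $2\sum_i\lambda^iQ_i(d)$.

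Take nonzero $d_0,\dots,d_k\in K$. By (7), $\min_i\sum_js_jQ_i(d_j)<0$ for every probability vector $(s_j)$. The minimax theorem gives a multiplier with $\sum_i\lambda^iQ_i(d_j)<0$ for all $j$. So $(B_k)$, and hence $(A_k)$, holds for every $\sigma\ge0$.

Finally, write $b=\sum_jq(\bar d_j)$ with $\bar d_j\in K$. Every multiplier satisfies

$$\sum_j\sum_i\lambda^iQ_i(\bar d_j)\ge\min_il_i(b)>0.$$

So $(W)$ fails whenever $\sigma\sum_j|\bar d_j|^2<\min_il_i(b)$. For these $\sigma$, Theorem 2 and Lemma 1(ii) exclude exactness. □

**Theorem 5.** *Let $k\ge1$. In each case below there is a problem with quadratic data and $r$ constraints, satisfying Assumption 1 and having a unique maximizer, such that for all small $\sigma\ge0$ Condition $(A_k)$ holds and exactness fails:*

(i) *$r\ge(k+2)(k+3)/2$, and here the problem satisfies strict complementarity;*

(ii) *$r\ge k+3+s^2$ for some positive integer $s$ with $s(s-1)^3\ge2(k+1)$.*

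*Proof.* Constraints $f^i\equiv-1$ can be added freely, so it suffices to treat the smallest $r$.

(i) Apply Lemma 4 with $K=R^{k+2}$, with $q(d)=dd^\top$ in the space of symmetric matrices, and with $b$ the identity matrix. This matrix has rank $k+2$, and $a=(k+2)(k+3)/2$.

(ii) As in [4], we use a copositive form with finitely many zero rays. Let $K$ consist of the nonnegative $s\times s$ matrices $d=(d^{ij})$, and put

$$S(d)=\sum_i\sum_{j\ne j'}d^{ij}d^{ij'}+\sum_i\Big(\sum_jd^{ij}-\sum_jd^{1j}\Big)^2.$$

Then $S\ge0$ on $K$. Its zeros in $K$ are the nonnegative multiples of elements of $\mathcal Z$, the finite set of $0$–$1$ matrices with exactly one $1$ in each row.

There are $s(s-1)^3/2$ monomials $d^{ij}d^{i'j'}$ with $i<i'$ and $j,j'<s$. Choose $k+1$ of them, $\pi_1,\dots,\pi_{k+1}$, and set

$$q(d)=\big(S(d),\ |d|^2,\ \pi_1(d),\dots,\pi_{k+1}(d)\big)\in R^{k+3}.$$

The element of $\mathcal Z$ with all its ones in the last column is mapped to $(0,s,0,\dots,0)$. Moving two of its ones to the positions occurring in $\pi_l$ changes only the coordinate $\pi_l$, from $0$ to $1$. Thus $q(\mathcal Z)$ spans $\{0\}\times R^{k+2}$.

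Choose $b$ in the convex cone generated by $q(\mathcal Z)$, outside the finitely many subspaces spanned by at most $k+1$ points of $q(\mathcal Z)$. The first coordinate of $b$ is $0$. So any representation of $b$ as a sum of points of $q(K)$ uses only zeros of $S$, and therefore has at least $k+2$ terms. Lemma 4 applies with $a=k+3$ and $\ell=s^2$. □

For $k=0$, the construction in (i) gives a three-constraint example of the Arutyunov–Anitescu type.

We can now determine the thresholds. Let $\kappa(r)$ be the least $k\ge1$ that is decisive for all problems with $r$ constraints that satisfy Assumption 1 and have a unique maximizer. Let $\kappa_{\rm sc}(r)$ be the corresponding number for those problems that also satisfy strict complementarity.

**Theorem 6.** *For every $r\ge1$,*

$$\kappa_{\rm sc}(r)=\max\Big\{1,\Big\lfloor\frac{\sqrt{8r+1}-3}2\Big\rfloor\Big\},$$

$$r-\sqrt{2r}-4(2r)^{1/4}-6\ \le\ \kappa(r)\ \le\ r-\sqrt{2r}+3.$$

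*In particular, $\kappa_{\rm sc}(r)=1$ if and only if $r\le5$.*

*Proof.* Exactness always implies $(A_k)$. In either case of Theorem 4, suppose $(A_k)$ holds for $\phi_\sigma$. Then $(W)$ holds for $\phi_\sigma$, so $(B_r)$ holds for $\phi_{\sigma'}$ whenever $\sigma'>\sigma$. By Theorem 2 and Lemma 1(ii), all these problems are exact. Hence at most one $\sigma$ satisfies $(A_k)$ without exactness, and $k$ is decisive. This gives the upper bound on $\kappa(r)$.

Together with Theorem 5(i), it also shows that $\kappa_{\rm sc}(r)$ is the least $k\ge1$ with $(k+2)(k+3)/2>r$. This is the stated formula.

For the lower bound on $\kappa(r)$, put $s=\lceil(2r)^{1/4}\rceil+1$, so that $s(s-1)^3\ge2r$. Theorem 5(ii) excludes every $k$ with $1\le k\le r-3-s^2$. Therefore

$$\kappa(r)\ge r-2-s^2\ge r-2-\big((2r)^{1/4}+2\big)^2,$$

which is the stated bound. □

Finally, we show that the exceptional value of $\sigma$ cannot be removed from the result for $\kappa_{\rm sc}$. At that value, the required dimension can be of order $r$ instead of $\sqrt r$.

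**Theorem 7.** *For every $k\ge1$ there is a polynomial problem with $r=3k+3$ constraints that satisfies Assumption 1, has a unique maximizer with strict complementarity, and satisfies $(B_0)$ and $(A_k)$, but is not exact.*

*Proof.* Let $d=(b,a_0,\dots,a_k)\in\mathbb C^{k+2}$, regarded as a real vector. Put

$$h_i(d)=|a_i|^2+2\operatorname{Re}(\bar b\,a_{i-1})\quad(i=1,\dots,k),\qquad F(d)=(a_0^2,\dots,a_k^2,h_1(d),\dots,h_k(d)).$$

Identify the target space $\mathbb C^{k+1}\times R^k$ isometrically with $\mathbf 1^\perp\subset R^r$. For $y=(t,d)$ with $t\in R$, define

$$\phi(t,d)=t-|b|^2+\operatorname{Re}(a_k^3),\qquad f(t,d)=t\mathbf 1+F(d).$$

At the origin MFCQ holds, $\Lambda(0)$ is the unit simplex, and $C(0)=\{t=0\}$. On $C(0)$, the form $H(0,\lambda)$ equals $-2(|b|^2+\lambda^\top F(d))$. If $F(d)\ne0$, this is negative for $\lambda=(\mathbf 1+F(d)/|F(d)|)/r$. If $F(d)=0$ and $d\neq0$, then $b\ne0$ and it is negative for every $\lambda$.

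By Lemma 2, the origin is the only maximizer when $Y$ is a sufficiently small closed ball about it. We fix such a $Y$. Then Assumption 1, strict complementarity and $(B_0)$ hold.

*The problem is not exact.* Otherwise (2) holds on $R^r$ with some slope $\lambda$. Taking $t=0$ and $u=F(d)$ gives

$$\operatorname{Re}(a_k^3)\le G(d)+O(|d|^4),\qquad G(d):=|b|^2+\lambda^\top F(d).\tag{8}$$

Hence the quadratic form $G$ is positive semidefinite. Write

$$G(d)=|b|^2+\sum_{j=0}^k\operatorname{Re}(\nu_ja_j^2)+\sum_{i=1}^k\beta_ih_i(d),\qquad\beta_0:=0.$$

Suppose $\beta_j=0$. On the $a_j$-plane, $G$ equals $\operatorname{Re}(\nu_ja_j^2)$, so $\nu_j=0$. This plane then lies in the kernel of $G$. If $j<k$, the mixed term in $b$ and $a_j$ must vanish, so $\beta_{j+1}=0$. By induction, $G=|b|^2$. This contradicts (8) when $a_k>0$ is small and the other variables are zero.

*Condition $(A_k)$ holds.* Let $\dim L\le k$, and let $L'$ be the orthogonal projection of $L$ onto $\mathbf 1^\perp$. Let $P$ be the orthogonal projection of $\mathbf 1^\perp$ onto the orthogonal complement of $L'$ in $\mathbf 1^\perp$. The range of $P$ is orthogonal to $L$.

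Let $A_0,\dots,A_k$ be the complex coordinate maps on $\mathbf 1^\perp$, so that $A_iF(d)=a_i^2$. The subspaces

$$L_j=\{u\in L'\mid A_iu=0\text{ for all }i\ge j\},\qquad j=0,\dots,k+1,$$

are nested, and $\dim L'\le k$. So $L_j=L_{j+1}$ for some $j\le k$. For this $j$, the map $A_j$ vanishes on the common kernel of $P$ and the $A_i$ with $i>j$. Thus $|A_ju|$ is bounded by a constant multiple of $|Pu|+\sum_{i>j}|A_iu|$. Taking $u=F(d)$, we find $\Gamma>0$ such that, for all $d$,

$$\sum_{i\ge j}|a_i|^2\le\Gamma D(d),\qquad D(d):=|PF(d)|+\sum_{i>j}|a_i|^2.\tag{9}$$

Choose $\varepsilon>0$ with $\varepsilon k\Gamma\le\frac12$ and $\varepsilon(\sqrt k+1)\le1/r$. Let $\mu_0\in\mathbf 1^\perp$ have entry $\varepsilon$ in the coordinates of the $h_i$ with $i>j$, and zero elsewhere. Completing the square in $b$ and using (9), we get

$$\begin{aligned}|b|^2+\mu_0^\top F(d)+\varepsilon|PF(d)|&=|b|^2+2\varepsilon\operatorname{Re}\Big(\bar b\sum_{i=j}^{k-1}a_i\Big)+\varepsilon D(d)\\&\ge(\varepsilon-\varepsilon^2k\Gamma)D(d)\ \ge\ \frac{\varepsilon}{2\Gamma}|a_k|^2.\end{aligned}\tag{10}$$

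Now let $f(t,d)\le u$ with $u\in L$. Put $\lambda_L=\mathbf 1/r+\mu_0$. Let $\mu_1=\varepsilon PF(d)/|PF(d)|$, or $\mu_1=0$ if $PF(d)=0$. Then $\lambda_L+\mu_1\ge0$ and $\mu_1^\top u=0$. Consequently,

$$t+\mu_0^\top F(d)+\varepsilon|PF(d)|=(\lambda_L+\mu_1)^\top f(t,d)\le\lambda_L^\top u.$$

Together with (10), this gives

$$\phi(t,d)\le\lambda_L^\top u-\frac\varepsilon{2\Gamma}|a_k|^2+|a_k|^3\le\lambda_L^\top u$$

whenever $|a_k|\le\varepsilon/(2\Gamma)$. By Lemma 1(i), $v$ is stable on $L$. □

Adding inactive constraints, we see that under strict complementarity the least dimension that works with no exceptional $\sigma$ lies between $\lfloor r/3\rfloor$ and $r$. We have not determined its exact value.

Each example in Theorems 3, 5 and 7 also gives a problem $(P)$ in which the failure occurs at every $x$. Shrink the ball or interval $Y$ slightly, take a smooth map $\xi:R^n\to R^m$ of sufficiently small supremum norm, and use the data $\phi(y-\xi(x))+|x|^2$ and $f(y-\xi(x))$. Then $\psi(x)=|x|^2$. By Lemma 1, Condition $(A_k)$ holds at every $x$ (with $k=r-1$ for Theorem 3), while $\bar\psi(x,\lambda,c)>\psi(x)$ for all $(x,\lambda,c)$ and every admissible $\theta$. Thus no point of $(P')$ attains the optimal value of $(P)$.
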